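# Sample Size Determination For High-Dimensional Regression Parameters: An Entropy Formula And A Distribution-Free Confidence Region

Claude

*Autonomous unpublished manuscript*

A Preprint

**Abstract**

We determine the smallest volume of a confidence region for the $p$ slopes of a linear regression model, and hence the sample size needed for a prescribed volume. The result is exact to first order in the $p$th root of the volume as $p\to\infty$. The errors are i.i.d. with a fixed density having finite entropy and a finite moment of order above two, and either their Fisher information is finite or $n=O(p)$. For every design, the answer is the classical ellipsoid formula with the error variance replaced by a conditional entropy power.

We then construct one permutation region, valid in finite samples for all exchangeable errors, which attains this bound without knowledge of the density for every design with $p=o(n)$. If the characteristic function of the errors vanishes on no interval, it also attains the bound for Gaussian designs with $\lim p/n\in(0,1)$, and for every design with $\limsup p/n<1/2$ whose leverage scores stay away from one. The constant $1/2$ is sharp, and the leverage restriction cannot be dropped. We do not claim that the region is efficiently computable.

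**Keywords** Adaptive inference; Confidence region; Entropy power; Leverage scores; Permutation test; Sample size determination

## 1 Introduction

Consider the linear regression model

$$y_i=\mu+\boldsymbol\beta^\top\mathbf x_i+\varepsilon_i,\qquad i=1,\dots,n, \tag{1}$$

with i.i.d. errors from a law $F$ of mean zero and variance $\sigma^2$. The parameter of interest is $\boldsymbol\beta\in\mathbb R^p$. The design $\mathbf X=(\mathbf x_1,\dots,\mathbf x_n)^\top$ is nonrandom, has rank $p$, and has centered columns. Put $\Gamma_n=\mathbf X^\top\mathbf X/n$.

Zhang, Tan and Peng (2023)[21] defined the sample size for a multidimensional parameter as the least $n$ at which a confidence region of level $1-\alpha$ has volume at most $\epsilon^p$. They called $\epsilon$ the range of error (ROE), and carried out sample size determination (SSD) for ellipsoids and rectangles. For the chi-square ellipsoid around the least squares estimator (LSE), their formula (3) becomes, as $p\to\infty$,

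$$n\sim\frac{2\pi\mathrm e\,\sigma^2}{\epsilon^2\det(\Gamma_n)^{1/p}}. \tag{2}$$

This is the sample size for one region. It leaves open how many observations the *best* region needs, and whether that number suffices when $F$ is unknown and coverage must be guaranteed.

We answer both questions for $p\to\infty$, under the conditions on $F$ listed in the abstract. Theorem 1 shows that, for every design, $\sigma^2$ in (2) must be replaced by an *effective variance* $\tau^2(F,\mathbf X)$. It lies between the inverse Fisher information and the entropy power of $F$. Thus (2) is too large by a factor bounded away from one whenever $F$ is not normal.

Theorem 2, our main result, gives a single distribution-free region with the same first-order ROE as an oracle who knows $F$. It needs no condition on the design when $p=o(n)$. It allows $p$ proportional to $n$ under a condition on the hat matrix and one on the characteristic function of $F$. Theorem 3 shows that at $p/n\to1/2$ the price of not knowing $F$ can be an arbitrarily large factor.

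For fixed $p$, adaptation to an unknown error density goes back to Stein (1956)[16], Hájek (1962)[9], Stone (1975)[17] and Bickel (1982)[3]; see also Feng, *et al.* (2024)[8]. The benchmark there is the Fisher information. For $p$ proportional to $n$, Bean, *et al.* (2013)[2] found optimal M-estimators for Gaussian designs and a known log-concave error density. Barbier, *et al.* (2019)[1] computed the mutual information in linear models with random matrices and known laws. We use their theorem only to evaluate $\tau^2$ for Gaussian designs.

Finite-sample distribution-free inference was developed by Csáji, *et al.* (2015)[5] for symmetric errors, and by Lei and Bickel (2021)[11], Wen, *et al.* (2022)[19] and Li, *et al.* (2026)[12] for exchangeable errors. The last three papers test one coefficient or a few, with the others as nuisance parameters. The restriction $p<n/2$ in [19] comes from a dimension count, whereas ours comes from the identifiability of $F$. We know of no earlier region that attains the oracle volume for an unknown non-normal law when $p$ is proportional to $n$.

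Section 2 gives the SSD formula, and Section 3 gives the distribution-free region and its limits. Sections 4–7 contain the proofs.

## 2 SSD and the effective variance

Let $m$ be Lebesgue measure. All limits are along sequences of designs with $p\to\infty$, while $F$ and $\alpha\in(0,1)$ stay fixed.

**Definition 1.** *The oracle ROE $\epsilon^*(F,\mathbf X,\alpha)$ is the infimum of those $\epsilon$ for which some region $R$ satisfies*

$$\inf_{\boldsymbol\beta}P_{\boldsymbol\beta}\big(\boldsymbol\beta\in R,\ m(R)\le\epsilon^p\big)\ge1-\alpha .$$

*The region may be randomized and may depend on $F$ and $\mu$.*

Let $\mathbf U=\mathbf X(\mathbf X^\top\mathbf X)^{-1/2}$, with rows $\mathbf u_i^\top$, and complete it to an orthogonal matrix $(\mathbf U,\mathbf V)$. Put

$$\mathbf H=(h_{ij})=\mathbf U\mathbf U^\top,\quad \mathbf Q=\mathbf I-\mathbf H,\quad \mathbf A=\mathbf U^\top\boldsymbol\varepsilon,\quad \mathbf W=\mathbf V^\top\boldsymbol\varepsilon .$$

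Thus $\mathbf A$ is the standardized error of the LSE, and $\mathbf W$ carries the residuals. Write $\mathcal E$ for differential entropy and $N(F)=\exp(2\mathcal E(F))/(2\pi\mathrm e)$ for the entropy power. If $F$ has density $f$, its Fisher information is $J=4\int\{(\sqrt f)'\}^2$. We set $J=\infty$ when $\sqrt f$ is not locally absolutely continuous.

**Definition 2.** *The effective variance is*

$$\tau^2(F,\mathbf X)=\frac{\exp(2\Phi(F)/p)}{2\pi\mathrm e},\qquad\text{where}\quad \Phi(F)=\mathcal E(\mathbf A\mid\mathbf W)=n\mathcal E(F)-\mathcal E(\mathbf W).$$

We use two conditions on the errors.

**(M1)** $F$ has a density with finite entropy, and $\mathrm E|\varepsilon_1|^\rho<\infty$ for some rational $\rho\in(2,3)$.

**(M2)** Either $J<\infty$ or $n=O(p)$.

**Theorem 1.** *Assume (M1)–(M2). For every sequence of designs with $p\to\infty$, we have $\epsilon^*(F,\mathbf X,\alpha)/\epsilon_n\to1$, where*

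$$\epsilon_n^2=\epsilon_n^2(F)=\frac{2\pi\mathrm e\,\tau^2(F,\mathbf X)}{n\det(\Gamma_n)^{1/p}}. \tag{3}$$

**Proposition 1.** *Assume (M1).*

1. *For every design, $1/J\le\tau^2(F,\mathbf X)\le N(F)\le\sigma^2$.*
2. *If $J<\infty$ and $\sum_ih_{ii}^2=o(p)$, then $\tau^2(F,\mathbf X)\to1/J$.*
3. *Let $\mathbf X$ be a Gaussian design, obtained by centering i.i.d. nondegenerate normal rows, with $p/n\to\kappa\in(0,1)$. If $J<\infty$ and $\mathrm E|\varepsilon_1|^3<\infty$, then in probability*

$$\tau^2(F,\mathbf X)\to\sup_{s>0}\ \frac s\kappa\left\{\frac{N(F)}{(1-\kappa)^{1-\kappa}\,N(F*\mathscr N(0,s))}\right\}^{1/\kappa}. \tag{4}$$

**Example 1.** (Laplace errors) Here $1/J=\sigma^2/2$ and $N(F)=(\mathrm e/\pi)\sigma^2$. The right side of (2) must therefore be multiplied by a factor between $0.5$ and $0.87$, whatever the design. The factor tends to $0.5$ when $\max_ih_{ii}\to0$.

**Remark 1.** Our results apply conditionally to any full-rank subsample chosen without looking at the responses, with $n$ the number of distinct rows and with the covariates recentered. This includes uniform sampling, leverage sampling and the $\bar A$-optimal sampling of [21]. Residual-based sampling is not covered, and the target is always $\boldsymbol\beta$.

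## 3 A distribution-free region and its optimality

For a candidate $\boldsymbol\beta$, let $\mathbf e(\boldsymbol\beta)=\mathbf y-\bar y\mathbf 1-\mathbf X\boldsymbol\beta$. We test the exchangeability of this vector with countably many statistics. Let $\Pi$ be a uniform random permutation matrix, and write $\|\mathbf v\|_n^2=n^{-1}\sum_iv_i^2$. For a law $G$ with mean zero and finite variance, $\varphi_G$ is its characteristic function and $\mathbf Z^G$ is a vector of $n$ i.i.d. draws from it.

### 3.1 The statistics

**Likelihood statistics.** Let $\xi,\xi_1,\xi_2,\dots$ be independent standard logistic variables. For $s\in(0,1]$, let $G_s$ be the convolution of $G$ with the law of $s\xi$, and let $\ell_G$ be its log density. For $L\ge1$, define

$$T_{G,s,L}(\mathbf e)=\mathrm E_\xi\log\int_{\|\boldsymbol\gamma\|\le2L\sqrt p}\exp\sum_{i=1}^n\big\{\ell_G(e_i+s\xi_i+\mathbf u_i^\top\boldsymbol\gamma)-\ell_G(e_i+s\xi_i)\big\}\,d\boldsymbol\gamma .$$

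**Residual statistics.** If $h_{ii}<1$, put $a_{ij}=-h_{ij}/(1-h_{ii})$ for $j\ne i$. Then

$$\frac{(\mathbf Q\mathbf e)_i}{1-h_{ii}}=e_i+\sum_{j\ne i}a_{ij}e_j,\qquad \sum_{j\ne i}a_{ij}^2=\frac{h_{ii}}{1-h_{ii}}. \tag{5}$$

For $c\in(0,1)$ and $\rho\in(2,3)$, let

$$\mathcal I=\Big\{i:\ h_{ii}\le1-c,\ \ \sum_{j\ne i}|a_{ij}|^\rho\le1-c\Big\},\qquad \Psi_i^G(t)=\prod_{j\ne i}\varphi_G(a_{ij}t).$$

Put $\omega_M(\mathbf e)=\|(|\mathbf Q\mathbf e|-M)_+\|_n$, with the operations taken componentwise, and

$$S_G(t,\mathbf e)=\frac1n\sum_{i\in\mathcal I}\overline{\Psi_i^G(t)}\Big\{\exp\Big(\frac{\sqrt{-1}\,t(\mathbf Q\mathbf e)_i}{1-h_{ii}}\Big)-\varphi_G(t)\Psi_i^G(t)\Big\},$$

$$D_{G,c,\rho}(\mathbf e)=\int|S_G(t,\mathbf e)|\,\mathrm e^{-|t|}dt+\sum_{M=0}^\infty2^{-M}\big|\omega_M(\mathbf e)-\mathrm E\omega_M(\mathbf Z^G)\big| .$$

This is small when the residuals $\mathbf Q\mathbf e$ resemble those produced by errors from $G$.

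> **Figure 1: The region $\hat R$**
>
> 1. Fix a list $T_1,T_2,\dots$ consisting of $T_1(\mathbf e)=\|\mathbf H\mathbf e\|^2$, all $T_{G,s,L}$ and all $-D_{G,c,\rho}$. Here $s,L,c,\rho$ are rational, and $G$ ranges over the mean-zero laws with finitely many rational atoms and rational weights. The order does not depend on $n$, $p$ or the data.
> 2. With $\alpha_k=\alpha2^{-k-1}$, set
> $$\hat R=\Big\{\boldsymbol\beta:\ P_\Pi\big(T_k(\Pi\mathbf e(\boldsymbol\beta))\ge T_k(\mathbf e(\boldsymbol\beta))\big)>\alpha_k\ \text{ for all }k\ge1\Big\}.$$

The statistic $T_1$ confines $\hat R$ to an ellipsoid around the LSE. The residual statistics force the empirical law of every accepted $\mathbf e(\boldsymbol\beta)$ to be near $F$. One likelihood statistic then cuts the volume down to that of the oracle.

### 3.2 Optimality

When $p$ is not $o(n)$, we use two more conditions.

**(M3)** $\varphi_F$ does not vanish identically on any open interval.

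**(M4)** For some rational $c\in(0,1)$ and the $\rho$ in (M1), all but $o(n)$ rows have $h_{ii}\le1-c$, and $|\mathcal I|\ge cn$ for all large $n$.

Condition (M3) holds for Student laws and for every law with a finite exponential moment of $|\varepsilon_1|$.

**Theorem 2.** *For every design and every exchangeable error vector, $P(\boldsymbol\beta\in\hat R)\ge1-\alpha/2$.*

*Suppose further that the errors are i.i.d., that (M1)–(M2) hold, and that $p\to\infty$. If either $p=o(n)$ or (M3)–(M4) hold, then, uniformly in $(\mu,\boldsymbol\beta)$,*

$$m(\hat R)^{1/p}\le(1+o_P(1))\,\epsilon^*(F,\mathbf X,\alpha).$$

In particular, under these conditions $\hat R$ eventually meets the requirement of Definition 1 with ROE $(1+\eta)\epsilon_n$, for every $\eta>0$.

**Example 2.** (Designs with $\limsup p/n<1/2$) Choose $h_0$ with $\limsup p/n<h_0<1/2$. Since $\sum_ih_{ii}=p$, a positive fraction of the rows have $h_{ii}\le h_0$. By (5), these rows satisfy $\sum_j|a_{ij}|^\rho\le\{h_0/(1-h_0)\}^{\rho/2}<1$. So (M4) holds as soon as all but $o(n)$ leverage scores stay away from one.

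**Example 3.** (Gaussian designs) If $p/n\to\kappa\in(0,1)$, concentration of measure on the sphere gives $\max_i|h_{ii}-\kappa|\to0$ and $\max_{i\ne j}|h_{ij}|\to0$ almost surely. As $\rho>2$, (M4) holds almost surely.

### 3.3 Sharpness

Call a region *distribution-free* if its coverage is at least $1-\alpha$ for all $(\mu,\boldsymbol\beta)$ and all i.i.d. error laws. Say that it *has ROE $\epsilon$ at $F$* if $P(m(R)\le\epsilon^p)\ge1-\alpha$ under $F$ for all $(\mu,\boldsymbol\beta)$. Neither part of (M4) can be dropped.

**Theorem 3.**

1. *Let $n=2(p+1)$, split the rows into pairs, and let $\mathbf X$ span the centered vectors that are constant on pairs. For $\alpha<1/2$ and any $B>1$, there is a law $F$ satisfying (M1), (M3) and $J<\infty$ such that, for large $p$, no distribution-free region has ROE $B\epsilon_n(F)$ at $F$.*
2. *Let $\mathbf X$ consist of the first $p$ coordinate vectors, centered. If $\alpha<(1-\alpha)p/(\mathrm en)$, then no distribution-free region has a finite ROE at $\mathscr N(0,1)$.*

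In part 1, all leverage scores equal $1/2-1/n$, and $p/n$ increases to $1/2$.

**Remark 2.** Theorems 1 and 2 concern the $p$th root of the volume, which is what determines the sample size. They do not resolve factors $\exp(o(p))$ in the volume, and the convergence is not claimed to be uniform in $F$. We give no fast algorithm for $\hat R$.

## 4 Proof for the values of the effective variance

Below, $C$ denotes constants that do not depend on $n$, $p$ or $\mathbf X$. We use the Efron–Stein, Gaussian Poincaré, symmetrization and contraction inequalities; see Boucheron, *et al.* (2013)[4]. For independent centered $Z_j$ and Euclidean vectors $\mathbf v_j$, the Marcinkiewicz–Zygmund inequality gives

$$\mathrm E\Big\|\sum_j\mathbf v_jZ_j\Big\|^\rho\le C\Big(\sum_j\|\mathbf v_j\|^2\Big)^{\rho/2}\max_j\mathrm E|Z_j|^\rho. \tag{6}$$

When $J<\infty$, integration by parts and the density of $C_c^\infty$ in $L^2(F)$ give

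$$J=\sup_{w\in C_c^\infty}\{2\mathrm Ew'(\varepsilon_1)-\mathrm Ew^2(\varepsilon_1)\}=\sup_{w\in C_c^\infty}\frac{\{\mathrm Ew'(\varepsilon_1)\}^2}{\mathrm Ew^2(\varepsilon_1)}. \tag{7}$$

**PROOF** (of Proposition 1). *Part 1.* Zamir and Feder (1993)[20] proved that $\mathcal E(\mathbf V^\top\boldsymbol\varepsilon)\ge(n-p)\mathcal E(F)$ for i.i.d. coordinates and orthonormal columns. This gives $\tau^2\le N(F)$, and $N(F)\le\sigma^2$ is the Gaussian maximum entropy bound.

Stam's inequality states that a density on $\mathbb R^p$ whose Fisher information matrix has trace $j$ has entropy at least $(p/2)\log(2\pi\mathrm ep/j)$; see Dembo, *et al.* (1991)[6]. For the conditional density of $\mathbf A$ given $\mathbf W$, the mean of $j$ is $\mathrm E\|\mathbf U^\top(f'/f)(\boldsymbol\varepsilon)\|^2=pJ$. Jensen's inequality gives $\tau^2\ge1/J$.

The centering of $\mathbf X$ was not used here. Since conditioning reduces entropy, the case $p=1$ shows that, for a unit vector $\mathbf v$ orthogonal to the columns of a matrix $\mathbf V_0$,

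$$\tfrac12\log(2\pi\mathrm e/J)\le\mathcal E(\mathbf v^\top\boldsymbol\varepsilon\mid\mathbf V_0^\top\boldsymbol\varepsilon)\le\tfrac12\log(2\pi\mathrm e\sigma^2). \tag{8}$$

*Part 2.* Take $w\in C_c^\infty$ with $\mathrm Ew'(\varepsilon_1)=1$, and put $d_i=w'(\varepsilon_i)-1$. Taylor expansion of $w(\boldsymbol\varepsilon-\mathbf H\boldsymbol\varepsilon)$ gives

$$\mathbf A+\mathbf U^\top w(\mathbf Q\boldsymbol\varepsilon)=\mathbf U^\top w(\boldsymbol\varepsilon)-\sum_{i,j}\mathbf u_ih_{ij}d_i\varepsilon_j+\mathbf U^\top\mathbf r,\qquad|r_i|\le C|(\mathbf H\boldsymbol\varepsilon)_i|^{\rho/2}.$$

The first term has mean square at most $p\mathrm Ew^2(\varepsilon_1)$, because $\mathbf U^\top\mathbf 1=0$. In the double sum, the diagonal has mean square at most $C\sum_ih_{ii}^2$. Off-diagonal terms with different index sets $\{i,j\}$ are orthogonal, so they contribute at most $C\sum_{i,j}h_{ii}h_{ij}^2=C\sum_ih_{ii}^2$. By (6) and Hölder's inequality, $\mathrm E\|\mathbf r\|^2\le C\sum_ih_{ii}^{\rho/2}=o(p)$.

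As $\mathbf Q\boldsymbol\varepsilon$ is a function of $\mathbf W$, the maximum entropy bound yields $\limsup\tau^2\le\mathrm Ew^2(\varepsilon_1)$. Now use (7) and part 1.

*Part 3.* Let $\delta=1-\kappa$, and let $\mathbf B$ be an $(n-p-1)\times n$ matrix with i.i.d. $\mathscr N(0,1/n)$ entries. The range of $\mathbf V$ is distributed as the span of $\mathbf 1$ and the rows of $\mathbf B$. By (8),

$$\mathcal E(\mathbf W)=\mathcal E(\mathbf B\boldsymbol\varepsilon)-\tfrac12\log\det(\mathbf B\mathbf B^\top)+O(1), \tag{9}$$

where entropies are taken for fixed $\mathbf B$. The standard Wishart limits are $n^{-1}\log\det(\mathbf B\mathbf B^\top)\to-\delta-\kappa\log\kappa$ and $\lambda:=\lambda_{\min}(\mathbf B\mathbf B^\top)\to(1-\sqrt\delta)^2$ in probability.

Let $\mathbf g,\mathbf g'$ be standard normal vectors and $\mathbf Y_t=\mathbf B\boldsymbol\varepsilon+\sqrt t\,\mathbf g$. Let $I(r)$ be the mutual information between $\varepsilon_1$ and $\sqrt r\varepsilon_1+g_1$. For a law with finite third moment and $t>0$, Theorem 1 of Barbier, *et al.* (2019)[1], specialized to the linear channel, states that

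$$\frac1n\mathrm E_{\mathbf B}\,\mathcal E(\mathbf Y_t)\to\inf_{0\le x\le\sigma^2}\sup_{r>0}\Big\{I(r)-\frac{rx}2+\frac\delta2\log(2\pi\mathrm e(t+x))\Big\}.$$

The function $I$ is concave and increasing, with slope at most $\sigma^2/2$. Also

$$\frac\delta2\log(2\pi\mathrm e(t+x))=\inf_{r>0}\Big\{\frac{r(t+x)}2+\frac\delta2\log\frac{2\pi\delta}r\Big\}.$$

Exchanging the two infima and using concave duality, we rewrite the limit as

$$\inf_{r>0}\Big\{I(r)+\frac{rt}2+\frac\delta2\log\frac{2\pi\delta}r\Big\}. \tag{10}$$

By Palomar and Verdú (2006)[13], the gradient of $\mathcal E(\mathbf Y_t)$ in $\mathbf B$ is $t^{-1}\mathbf B\,\mathrm E\,\mathrm{Cov}(\boldsymbol\varepsilon\mid\mathbf Y_t)$. Its Frobenius norm is at most $\sigma^2\|\mathbf B\|_F/t$. The Poincaré inequality gives $\mathrm{Var}_{\mathbf B}\,\mathcal E(\mathbf Y_t)\le\sigma^4/t^2$, so $n^{-1}\mathcal E(\mathbf Y_t)$ tends to (10) in probability.

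Adding more noise, then using data processing and de Bruijn's identity, we get

$$0\le\mathcal E(\mathbf Y_t)-\mathcal E(\mathbf B\boldsymbol\varepsilon)\le\mathcal E\big(\mathbf B(\boldsymbol\varepsilon+\sqrt{t/\lambda}\,\mathbf g')\big)-\mathcal E(\mathbf B\boldsymbol\varepsilon)\le\frac{nJt}{2\lambda}.$$

Hence $n^{-1}\mathcal E(\mathbf B\boldsymbol\varepsilon)$ tends to (10) at $t=0$. Substituting $I(1/s)=\frac12\log\{N(F*\mathscr N(0,s))/s\}$ and using (9) gives (4). □

## 5 Proof for the sample size formula

The first lemma shows that smoothing all $n$ errors costs only a small multiple of $p$ in entropy, however large $n/p$ is. Its proof uses versions of de Bruijn's identity for non-normal perturbations (compare Rioul (2011)[15]), which we prove under our conditions.

**Lemma 1.** *Assume (M1)–(M2). For every $\eta>0$ and all sufficiently small $s$, we have $\Phi(F_s)\le\Phi(F)+\eta p$ along the whole sequence of designs.*

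**PROOF.** For independent $Y$ and $\zeta$, write

$$\mathcal K(Y,\zeta)=\mathcal E(Y+\zeta)-\mathcal E(Y)=\mathrm I(\zeta;Y+\zeta),$$

where $\mathrm I$ is mutual information. By data processing, $\mathcal K(Y,\cdot)$ is subadditive over independent summands. Entropy is upper semicontinuous under weak convergence with convergent second moments, so $\mathcal K(\varepsilon_1,s\xi)\to0$ as $s\to0$.

Replace $\varepsilon_i$ by $\varepsilon_i+s\xi_i$, one coordinate at a time. At step $i$, the quantity $\sum_j\mathcal E(Z_j)-\mathcal E(\mathbf V^\top\mathbf Z)$ increases by

$$\Delta_i=\mathcal K(\varepsilon_i,s\xi_i)-\mathrm I(\xi_i;\mathbf V^\top\mathbf Z)\le\mathcal K(\varepsilon_1,s\xi), \tag{11}$$

where $\mathbf Z$ in (11) is the error vector after the step. This proves the lemma when $n=O(p)$.

Now let $J<\infty$ and $h_{ii}\le h_0\le1/2$. Put $\zeta=\sum_{j\ne i}a_{ij}Z_j$ and $v=\mathrm{Var}(\zeta)$. Then $v\le Ch_{ii}$ by (5), and $\mathrm E|\zeta|^\rho\le Cv^{\rho/2}$ by (6). Since $\varepsilon_i+s\xi_i+\zeta$ is a function of $\mathbf V^\top\mathbf Z$,

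$$\Delta_i\le\mathcal K(\varepsilon_i,s\xi_i)-\mathcal K(\varepsilon_i+\zeta,s\xi_i)=\mathcal K(\varepsilon_i,\zeta)-\mathcal K(\varepsilon_i+s\xi_i,\zeta). \tag{12}$$

*Upper bound for the first term.* We claim that, for a fixed $Z$ with $\mathrm E|Z|^\rho<\infty$,

$$\limsup_{a\to0}a^{-2}\mathcal K(\varepsilon_1,aZ)\le J\,\mathrm EZ^2/2. \tag{13}$$

Let $\psi=\sqrt f$ and $Y_y=\psi(y-aZ)$. Then

$$\mathcal K(\varepsilon_1,aZ)=\int\{\mathrm E(Y_y^2\log Y_y^2)-\mathrm EY_y^2\log\mathrm EY_y^2\}\,dy.$$

For every $b>0$, the integrand is at most $b^2\mathrm Ek(Y_y/b)$, where $k(x)=x^2\log x^2-x^2+1$. We have $k(1+x)\sim2x^2$ at zero, and $k(1+x)\le C(x^2+|x|^\rho)$ for $x\ge-1$.

The function $\psi^*(y)=\sup_{u\ne0}|\psi(y+u)-\psi(y)|/|u|$ is in $L^2$ by the Hardy–Littlewood maximal inequality. Taking $b=\psi(y)+|a|\psi^*(y)$ bounds the integrand by $Ca^2\psi^*(y)^2$.

Consider a point where $\psi'(y)$ exists and $\psi^*(y)<\infty$. If $\psi(y)>0$, take $b=\psi(y)$. By dominated convergence, the integrand is at most $a^2\{2\psi'(y)^2\mathrm EZ^2+o(1)\}$. If $\psi(y)=0$, then $\psi'(y)=0$ and $b=(\mathrm EY_y^\rho)^{1/\rho}=o(a)$, so the integrand is at most $Cb^2=o(a^2)$. The reverse Fatou lemma proves (13).

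Since $|a_{ij}|\le\sqrt{2h_0}$, subadditivity and (13), applied with $Z\sim F$ and with $Z=\xi$, give $\mathcal K(\varepsilon_i,\zeta)\le(J+\eta)v/2$ for small $h_0$.

*Lower bound for the second term.* Let $Y=\varepsilon_i+s\xi_i+\zeta$, and let $\zeta'$ be an independent copy of $\zeta$. For positive $g$, the variational formula for relative entropy gives

$$\mathrm I(\zeta;Y)\ge\mathrm E\log g(\zeta,Y)-\mathrm Eg(\zeta',Y)+1.$$

Take $g=1+x+x^2/2$ with $x=\zeta w(Y)$ and $w\in C_c^\infty$. Using $\log g\ge x-|x|^\rho$ and expanding $w$, we obtain

$$\mathcal K(\varepsilon_i+s\xi_i,\zeta)\ge\frac v2\big\{2\mathrm Ew'(\varepsilon_i+s\xi_i)-\mathrm Ew^2(Y)-C_wv^{\rho/2-1}\big\}.$$

By (7), a suitable $w$ makes this at least $(J-\eta)v/2$ for all small $s$ and $h_0$.

Fix such an $h_0$. By (12), the rows with $h_{ii}\le h_0$ contribute at most $C\eta p$ in total. There are at most $p/h_0$ other rows. By (11), they contribute at most $\eta p$ once $s$ is small. Rescaling $\eta$ finishes the proof. □

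Every derivative of the logistic density is bounded in absolute value by a multiple of that density. Hence there is $K=K(s)$ such that, for all $G$,

$$|\ell_G'|,\ |\ell_G''|,\ |\ell_G'''|\le K. \tag{14}$$

**Lemma 2.** *Let $T=T_{G,s,L}$. For every $\mathbf z\in\mathbb R^n$,*

$$\int_{\|\mathbf a\|\le L\sqrt p}\exp\{-T(\mathbf z+\mathbf U\mathbf a)\}\,d\mathbf a\le1. \tag{15}$$

*Moreover, $\mathrm{Var}\,T(\boldsymbol\varepsilon)\le16K^2L^2p$ and $\mathrm ET_{F,s,L}(\boldsymbol\varepsilon)\le\Phi(F_s)$.*

**PROOF.** Fix the $\xi_i$ and put $g(\mathbf a)=\exp\sum_i\ell_G(z_i+s\xi_i+\mathbf u_i^\top\mathbf a)$. For $\|\mathbf a\|\le L\sqrt p$, the integral in the definition of $T(\mathbf z+\mathbf U\mathbf a)$ is at least $g(\mathbf a)^{-1}\int_{\|\mathbf a'\|\le L\sqrt p}g(\mathbf a')d\mathbf a'$. Its reciprocal therefore integrates to at most one. Jensen's inequality in the $\xi_i$ gives (15).

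Let $\langle\cdot\rangle$ denote the average over $\boldsymbol\gamma$ with density proportional to the integrand in $T(\boldsymbol\varepsilon)$. Resampling $\varepsilon_i$ changes the exponent by at most $2K|\mathbf u_i^\top\boldsymbol\gamma|$. By Jensen's inequality, it lowers $T$ by at most $2K\mathrm E_\xi\langle|\mathbf u_i^\top\boldsymbol\gamma|\rangle$. The squares of these bounds sum to at most $16K^2L^2p$, and the one-sided Efron–Stein inequality applies.

Finally, for $G=F$, extend the integral to $\mathbb R^p$. Its logarithm becomes minus the log conditional density of $\mathbf U^\top(\boldsymbol\varepsilon+s\boldsymbol\xi)$ given $\mathbf V^\top(\boldsymbol\varepsilon+s\boldsymbol\xi)$. This has mean $\Phi(F_s)$. □

Let $q(\mathbf a\mid\mathbf w)$ be the conditional density of $\mathbf A$ given $\mathbf W$. Put $\Lambda=-\log q(\mathbf A\mid\mathbf W)$, so that $\mathrm E\Lambda=\Phi:=\Phi(F)$.

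**Lemma 3.** *Under (M1)–(M2), $\mathrm E|\Lambda-\Phi|=o(p)$.*

**PROOF.** First, $\Phi\ge-Cp$. This follows from Proposition 1 if $J<\infty$, and from the maximum entropy bound for $\mathbf W$ if $n=O(p)$.

If $\tilde q\ge0$ and $\int\tilde q(\mathbf a\mid\mathbf w)d\mathbf a\le1$, then $\mathrm E\log_+(\tilde q/q)\le\mathrm E(\tilde q/q)\le1$. On the event $\|\mathbf A\|\le L\sqrt p$, apply this with $\tilde q=\exp(-T)$ restricted to the ball, where $T=T_{F,s,L}$; this is allowed by (15). On the complement, apply it with the standard normal density. We obtain

$$\mathrm E(\Lambda-\Phi)_+\le2+\mathrm E(T(\boldsymbol\varepsilon)-\Phi)_++\mathrm E\big\{(Cp+\|\mathbf A\|^2)\mathbf 1[\|\mathbf A\|>L\sqrt p]\big\}.$$

For small $s$, Lemmas 1–2 and (6) bound this by $2+\eta p+4KL\sqrt p+CpL^{2-\rho}$. Since $\eta$ and $L$ are arbitrary and $\mathrm E(\Lambda-\Phi)=0$, the claim follows. □

**PROOF** (of Theorem 1). Use the parameter $\boldsymbol\gamma=(\mathbf X^\top\mathbf X)^{1/2}\boldsymbol\beta$. The oracle observes $(\boldsymbol\gamma+\mathbf A,\mathbf W)$, and the volume $\epsilon_n^p$ becomes $\exp(\Phi)$.

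The region $\{\boldsymbol\gamma':q(\mathbf U^\top\mathbf y-\boldsymbol\gamma'\mid\mathbf W)\ge\exp(-\Phi-\eta p)\}$ has volume at most $\exp(\Phi+\eta p)$. Its coverage tends to one by Lemma 3.

For the converse we use the flat-prior argument going back to Pitman (1939)[14]; see Walter and Renes (2014)[18] for related entropic volume bounds. Draw $\boldsymbol\gamma$ uniformly from the ball of radius $b$. On the event $\{\|\mathbf A\|\le\sqrt b,\ \Lambda\ge t\}$, the observation $\boldsymbol\gamma+\mathbf A$ lies in the ball of radius $b+\sqrt b$, and $q\le\exp(-t)$.

Integrate first over $\boldsymbol\gamma\in R$ and then over the observation. The intersection of this event with $\{\boldsymbol\gamma\in R,\ m(R)\le v\}$ has probability at most $(1+b^{-1/2})^pv\exp(-t)$. Hence

$$P(\boldsymbol\gamma\in R,\ m(R)\le v)\le v\exp(-t)+P(\Lambda<t)+o(1)\qquad(b\to\infty), \tag{16}$$

uniformly over all regions, randomized or not. With $t=\Phi-\eta p$ and $v=\exp(\Phi-2\eta p)$, the first two terms tend to zero as $p\to\infty$, by Lemma 3. □

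## 6 Proof for the optimality of the permutation region

Let $F_{\mathbf e}$ be the empirical law of $\mathbf e$, and let $\mathcal W$ be the quadratic Wasserstein distance. Arrange the entries of $\mathbf e$ in the same order as those of $\mathbf Z^G$, breaking ties at random. This *rank coupling* produces a vector distributed as $\Pi\mathbf e$. The pairs $((\Pi\mathbf e)_i,Z_i^G)$ are exchangeable, and

$$\|\Pi\mathbf e-\mathbf Z^G\|_n\le\mathcal W(F_{\mathbf e},G)+\mathcal W(F_{\mathbf Z^G},G),\qquad\mathrm E\mathcal W^2(F_{\mathbf Z^G},G)\to0. \tag{17}$$

**Lemma 4.** *For centered $\mathbf v,\mathbf v'\in\mathbb R^n$ and $n\ge4$,*

$$\mathrm E\Big(\sum_{i\ne j}h_{ij}(\Pi\mathbf v)_i(\Pi\mathbf v')_j\Big)^2\le\frac{Cp}{n^2}\|\mathbf v\|^2\|\mathbf v'\|^2.$$

**PROOF.** By scaling and polarization, take $\mathbf v=\mathbf v'$ of norm one. For a symmetric array $(o_{ij})$ with zero diagonal, put

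$$O_2=\sum_{i,j}o_{ij}^2,\qquad O_1=\sum_i\Big(\sum_jo_{ij}\Big)^2,\qquad O_0=\Big(\sum_{i,j}o_{ij}\Big)^2.$$

The sums of $o_{ij}o_{kl}$ over pairs sharing two, one and no indices are $2O_2$, $4(O_1-O_2)$ and $O_0-4O_1+2O_2$. For $o_{ij}=h_{ij}$, they are $O(p)$, $O(p)$ and $O(p^2)$, because $\mathbf H\mathbf 1=0$. For $o_{ij}=v_iv_j$, they are all $O(1)$. Averaging over $\Pi$ gives $O(p/n^2+p/n^3+p^2/n^4)$. □

**Lemma 5.** *Let $b_1,\dots,b_n$ be exchangeable random $C^2$ functions with $b_i(0)=0$ and $|b_i'|\le2K$. For $M\ge1$, put $d_i=\sup_{|t|\le M}(|b_i'(t)|+|b_i''(t)|)$. Then, with an absolute constant $C$,*

$$\mathrm E\sup_{\|\boldsymbol\gamma\|\le2L\sqrt p}\Big|\sum_ib_i(\mathbf u_i^\top\boldsymbol\gamma)\Big|\le CL^2p\Big\{\frac KM+M(\mathrm Ed_1^2)^{1/2}\Big\}.$$

**PROOF.** With $g(t)=\min(t^2,M^2)$, we have

$$|b_i(t)-b_i'(0)t|\le d_ig(t)+4Kt^2/M.$$

The last term contributes at most $16KL^2p/M$. By exchangeability and $\mathbf U^\top\mathbf 1=0$, we have $\mathrm E\|\sum_ib_i'(0)\mathbf u_i\|^2\le2p\mathrm Ed_1^2$, which handles the linear term.

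For the remaining term, condition on the multiset of the $d_i$, and let $\bar d$ be its root mean square. For $i\le\lceil n/2\rceil$, put $d_i^*=d_i$ with probability $1-(i-1)/n$. Otherwise pick $d_i^*$ uniformly from $d_1,\dots,d_{i-1}$, using fresh randomness each time. The $d_i^*$ are i.i.d. draws from the multiset, and $\mathrm E(d_i^*\mid d_1,\dots,d_n)\ge d_i/2$.

Summing over these indices, Jensen's inequality gives

$$\mathrm E\sup_{\boldsymbol\gamma}\sum_id_ig(\mathbf u_i^\top\boldsymbol\gamma)\le2\,\mathrm E\sup_{\boldsymbol\gamma}\sum_id_i^*g(\mathbf u_i^\top\boldsymbol\gamma).$$

The function $g$ is $2M$-Lipschitz. By symmetrization and contraction, with independent signs $\varsigma_i$, the last expectation is at most

$$4L^2p\bar d+8ML\sqrt p\ \mathrm E\Big\|\sum_i\varsigma_id_i^*\mathbf u_i\Big\|\le12ML^2p\bar d.$$

The other half of the indices is treated in the same way, and $\mathrm E\bar d\le(\mathrm Ed_1^2)^{1/2}$. □

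We need two consequences for fixed $s$ and $L$. Write $T_G=T_{G,s,L}$.

First take $b_i(t)=(\ell_G-\ell_F)(x_i+t)-(\ell_G-\ell_F)(x_i)$, with $x_i=\varepsilon_i+s\xi_i$. As $G\to F$ weakly, $\ell_G'$ and $\ell_G''$ converge locally uniformly. By (14), $\mathrm Ed_1^2\to0$ for each $M$. Thus, uniformly over designs,

$$p^{-1}\mathrm E|T_G(\boldsymbol\varepsilon)-T_F(\boldsymbol\varepsilon)|\to0\qquad\text{as }G\to F. \tag{18}$$

Next use the rank coupling with $\mathbf Z^F$. Let $b_i$ be the difference of the increments of $\ell_G$ from $(\Pi\mathbf e)_i+s\xi_i$ and from $Z_i^F+s\xi_i$. Then $d_i\le2K|(\Pi\mathbf e)_i-Z_i^F|$ by (14). By (17),

$$\lim_{\delta\to0}\limsup_{p\to\infty}\sup_{\mathcal W(F_{\mathbf e},F)\le\delta}p^{-1}\mathrm E|T_G(\Pi\mathbf e)-T_G(\mathbf Z^F)|=0. \tag{19}$$

The next lemma shows that the residuals identify the error law. Write $D_G=D_{G,c,\rho}$, with $c$ and $\rho$ from (M4).

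**Lemma 6.** *Assume (M1), (M3) and (M4). For all $C_0,\delta>0$, there is $\eta>0$ such that $P_\Pi(D_F(\Pi\mathbf e)\le\eta)\to0$, uniformly over centered $\mathbf e$ with $\|\mathbf e\|_n\le C_0$ and $\mathcal W(F_{\mathbf e},F)\ge\delta$.*

**PROOF.** We begin with two facts. For $i\in\mathcal I$, we have $\sum_ja_{ij}^2\le1/c$. Coupling the centered summands gives $|\Psi_i^G(t)-\Psi_i^{G'}(t)|\le c^{-1/2}|t|\mathcal W(G,G')$. Hence, for a constant $C_D$ depending only on $c$,

$$|D_G(\mathbf e)-D_{G'}(\mathbf e')|\le C_D\{\|\mathbf e-\mathbf e'\|_n+\mathcal W(G,G')\}. \tag{20}$$

Also, for fixed $G$,

$$\sup\{\mathrm{Var}\,g(\mathbf Z^G):\ g\text{ is 1-Lipschitz for }\|\cdot\|_n\}\to0. \tag{21}$$

To see this, write each $Z_i^G$ as a function of a standard normal variable, approximate that function in $L^2$ by a Lipschitz one, and apply the Poincaré inequality. Since $\mathrm ES_F(t,\mathbf Z^F)=0$ by (5), dominated convergence and (21) give

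$$\mathrm ED_F(\mathbf Z^F)\to0. \tag{22}$$

*Step 1: reduction to a compact set of laws.* Fix an integer $M\ge1$, and put $k_M=2(M+C_0)/c$. Let $v_i=e_i\mathbf 1[|e_i|>k_M]$ and $x=\|\mathbf v\|_n$. Then $n^{-1}\sum_i|v_i|\le x^2/k_M$. Lemma 4, applied to $\mathbf e$ and $\mathbf v-\bar v\mathbf 1$, gives

$$\begin{aligned}\frac1n(\Pi\mathbf v)^\top\mathbf Q\Pi\mathbf e&=\frac1n\sum_i(1-h_{ii})(\Pi\mathbf v)_i^2+\frac{\bar v}n\sum_ih_{ii}(\Pi\mathbf e)_i+o_P(1)\\&\ge cx^2-C_0x^2/k_M-o_P(1),\end{aligned}$$

uniformly in $\mathbf e$. Here we used that the $o(n)$ rows with $h_{ii}>1-c$ carry an expected share $o(1)$ of $\|\mathbf v\|^2$. The left side is at most $Mx^2/k_M+x\,\omega_M(\Pi\mathbf e)$. Therefore

$$cx^2/2\le x\,\omega_M(\Pi\mathbf e)+o_P(1).$$

By (6), $\mathrm E\omega_M(\mathbf Z^F)\le C_1M^{1-\rho/2}$ for some $C_1>0$. If $2^M\eta\le C_1M^{1-\rho/2}$, then $D_F(\Pi\mathbf e)\le\eta$ implies $\omega_M(\Pi\mathbf e)\le2C_1M^{1-\rho/2}$. So the probability in the lemma tends to zero uniformly over those $\mathbf e$ for which $G=F_{\mathbf e}$ violates

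$$\int_{|z|>k_M}z^2\,dG(z)\le(5C_1/c)^2M^{2-\rho}. \tag{23}$$

Let $\mathcal C$ be the set of centered laws with second moment at most $C_0^2$ that satisfy (23) for all $M$. It is closed and uniformly square integrable, hence $\mathcal W$-compact.

For each $\delta'>0$, there is $M_0$ such that a centered law with second moment at most $C_0^2$ satisfying (23) for $M\le M_0$ is within $\delta'$ of $\mathcal C$. Otherwise, a sequence of counterexamples with $M_0\to\infty$ would be uniformly square integrable and would have a limit point in $\mathcal C$. Thus, for small $\eta$, only vectors with $\mathcal W(F_{\mathbf e},\mathcal C)\le\delta'$ remain to be treated.

*Step 2: identification.* We show that $d(G):=\liminf\mathrm ED_F(\mathbf Z^G)$ is positive for $G\in\mathcal C\setminus\{F\}$. Suppose that $\mathrm ED_F(\mathbf Z^G)\to0$ along a subsequence.

By (21), $\mathrm E\omega_0(\mathbf Z^G)=\{(1-p/n)\mathrm{Var}(G)\}^{1/2}+o(1)$, and $1-p/n\ge c^2$ by (M4). Hence $G$ and $F$ have the same variance. Both laws satisfy $\mathrm E(Z^2\mathbf 1[|Z|>k])\le Ck^{2-\rho}$ for all $k>0$. Since $\rho<3$, this gives

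$$\mathrm E\min(|uZ|^3,|uZ|^2)=u^2\int_0^1\mathrm E\big(Z^2\mathbf 1[|uZ|>x]\big)dx\le C|u|^\rho.$$

Thus, with $\Delta=\varphi_G-\varphi_F$, the quantity $B(t_0)=\sup_{0<|u|\le t_0}|\Delta(u)|/|u|^\rho$ is finite.

Let $\theta=(1-c)^{1/\rho}<1$. For $i\in\mathcal I$, we have $|a_{ij}|\le\theta$ and

$$|\Psi_i^G(t)-\Psi_i^F(t)|\le\sum_{j\ne i}|\Delta(a_{ij}t)|\le(1-c)|t|^\rho B(\theta|t|).$$

Put $\nu_n(t)=|\mathcal I|^{-1}\sum_{i\in\mathcal I}|\Psi_i^F(t)|^2$. By (5),

$$\frac n{|\mathcal I|}\mathrm ES_F(t,\mathbf Z^G)=\Delta(t)\nu_n(t)+\frac{\varphi_G(t)}{|\mathcal I|}\sum_{i\in\mathcal I}\overline{\Psi_i^F(t)}\{\Psi_i^G(t)-\Psi_i^F(t)\}.$$

These functions of $t$ are uniformly bounded and uniformly Lipschitz. So the left side tends to zero pointwise and, along a further subsequence, $\nu_n\to\nu$ locally uniformly. Consequently,

$$|\Delta(t)|\,\nu(t)\le(1-c)|t|^\rho B(\theta|t|). \tag{24}$$

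The function $\nu$ does not vanish identically on any bounded open interval. Indeed, $|\varphi_F(u)|^2\ge1-\sigma^2u^2\ge\exp(-2\sigma^2u^2)$ when $\sigma^2u^2\le1/2$. On the given interval, this bound applies to all but at most $k$ factors of $|\Psi_i^F|^2$, with $k$ independent of $i$ and $n$. Hence

$$|\Psi_i^F(t)|^2\ge c'\prod_{l=1}^k|\varphi_F(b_lt)|^2$$

for a constant $c'>0$ and some $(b_1,\dots,b_k)\in[-1,1]^k$. By (M3), each factor has a closed, nowhere dense zero set. The integral of the product over the interval is therefore positive. It is continuous in $(b_l)$, and so is bounded away from zero on the cube.

As $\nu(0)=1$, we can choose $t_0>0$ with $\nu\ge1-c/2$ on $[-t_0,t_0]$. Then (24) gives $(1-c/2)B(t_0)\le(1-c)B(t_0)$, so $B(t_0)=0$. Now (24) gives $\Delta\nu=0$ on $[-t_0/\theta,t_0/\theta]$. Since $\{\nu>0\}$ is dense, $B(t_0/\theta)=0$. Iteration yields $\Delta\equiv0$, that is, $G=F$.

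*Step 3: conclusion.* By (20) and coupling, $d$ is $\mathcal W$-Lipschitz. It is therefore at least some $d_0>0$ on the compact set $\mathcal C'=\{G\in\mathcal C:\mathcal W(G,F)\ge\delta/2\}$. Take $\delta'\le\min\{\delta/2,\,d_0/(4C_D)\}$ and a finite $\delta'$-net of $\mathcal C'$.

Every $\mathbf e$ remaining after Step 1 has $\mathcal W(F_{\mathbf e},G)\le2\delta'$ for some $G$ in the net. By (17), (20) and (21), uniformly in such $\mathbf e$,

$$D_F(\Pi\mathbf e)\ge D_F(\mathbf Z^G)-2C_D\delta'-o_P(1)\ge d_0/2-o_P(1).$$

Choose $\eta<d_0/2$ small enough for Step 1. □

**PROOF** (of Theorem 2). At the true parameter, $\mathbf e(\boldsymbol\beta)=\boldsymbol\varepsilon-\bar\varepsilon\mathbf 1$ is exchangeable. The $k$th permutation test rejects with probability at most $\alpha_k$, and $\sum_k\alpha_k=\alpha/2$. This proves the coverage statement.

For a general candidate, write

$$\mathbf e=\mathbf z+\mathbf U\mathbf a,\qquad\mathbf z=\mathbf Q\boldsymbol\varepsilon-\bar\varepsilon\mathbf 1,\qquad\mathbf a=(\mathbf X^\top\mathbf X)^{1/2}(\hat{\boldsymbol\beta}_{\rm ols}-\boldsymbol\beta).$$

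Then $\|\mathbf e\|^2=\|\mathbf z\|^2+\|\mathbf a\|^2$. The set of accepted $\mathbf a$ depends on the data only through $\mathbf z$, which gives the uniformity in $(\mu,\boldsymbol\beta)$.

*Localization.* For centered $\mathbf e$, we have $\mathrm E\|\mathbf H\Pi\mathbf e\|^2=p\|\mathbf e\|^2/(n-1)$. By Markov's inequality, acceptance by $T_1$ implies

$$\|\mathbf a\|^2\le\frac{p\|\mathbf e\|^2}{\alpha_1(n-1)}. \tag{25}$$

If $p=o(n)$, this gives $\|\mathbf e\|^2\le2\|\mathbf z\|^2$ for large $n$. Under (M4), Lemma 4 gives $\|\mathbf H\Pi\mathbf e\|^2\le(1-c+o_P(1))\|\mathbf e\|^2$ uniformly in centered $\mathbf e$. Acceptance then implies $\|\mathbf a\|^2\le(1-c/2)\|\mathbf e\|^2$ for large $n$, and so $\|\mathbf e\|^2\le(2/c)\|\mathbf z\|^2$.

Since $\|\mathbf z\|_n\le\|\boldsymbol\varepsilon\|_n\to\sigma$ in probability, (25) yields constants $C_0$ and $L\in\mathbb N$ such that, with probability tending to one, every accepted candidate has

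$$\|\mathbf e\|_n\le C_0,\qquad\|\mathbf a\|\le L\sqrt p. \tag{26}$$

*Empirical laws.* We claim that, for every $\delta>0$, with probability tending to one,

$$\mathcal W(F_{\mathbf e},F)\le\delta\quad\text{for every accepted candidate.} \tag{27}$$

If $p=o(n)$, this follows from $\|\mathbf e-\boldsymbol\varepsilon\|_n\le|\bar\varepsilon|+\|\mathbf H\boldsymbol\varepsilon\|_n+L\sqrt{p/n}=o_P(1)$.

Under (M3)–(M4), take $\eta$ from Lemma 6. The laws in Fig. 1 are $\mathcal W$-dense among centered laws, so one of them satisfies $C_D\mathcal W(G,F)\le\eta/3$. Every candidate has $D_G(\mathbf e)=D_G(\boldsymbol\varepsilon-\bar\varepsilon\mathbf 1)$. By (20) and (22), this is at most $2\eta/3$ with probability tending to one. Acceptance by $-D_G$ then implies $P_\Pi(D_F(\Pi\mathbf e)\le\eta)>\alpha_k$, where $k$ is the fixed index of $-D_G$. Lemma 6 proves (27).

*Volume.* Fix a new $\eta>0$, and make the following choices in order.

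1. By Lemma 1, choose a rational $s$ with $\Phi(F_s)\le\Phi+\eta p$.
2. By (18) and Lemma 2, choose a listed $G$ with $\mathrm ET_{G,s,L}(\mathbf Z^F)\le\Phi+2\eta p$. Let $k$ be the index of this statistic.
3. By (19), choose $\delta$ so that $\mathrm E|T_k(\Pi\mathbf e)-T_k(\mathbf Z^F)|\le\eta\alpha_kp/2$ whenever $\mathcal W(F_{\mathbf e},F)\le\delta$ and $p$ is large.

For such $\mathbf e$ and large $p$, Markov's inequality and the variance bound in Lemma 2 give

$$P_\Pi\big(T_k(\Pi\mathbf e)\ge\Phi+4\eta p\big)\le\frac{\alpha_k}2+\frac{16K^2L^2}{\eta^2p}\le\alpha_k.$$

On the events (26) and (27), every accepted $\mathbf a$ therefore lies in the ball of radius $L\sqrt p$ and satisfies $T_k(\mathbf z+\mathbf U\mathbf a)<\Phi+4\eta p$. By (15), the accepted set has volume at most $\exp(\Phi+4\eta p)$. Hence $m(\hat R)^{1/p}\le\exp(4\eta)\epsilon_n$ with probability tending to one. Theorem 1 completes the proof. □

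## 7 Proof for sharpness

**PROOF** (of Theorem 3). *Part 1.* We use the fact that a sum and a difference of i.i.d. variables can have very different entropies; see Lapidoth and Pete (2008)[10]. Let $\zeta_j,\zeta_j'$ be independent Bernoulli$(1/3)$ variables, and let $g$ be an independent standard normal variable. Let $F$ and $G$ be the centered laws of

$$\sum_{j=1}^k3^j(\zeta_j+\zeta_j')+tg\qquad\text{and}\qquad\sum_{j=1}^k3^j(\zeta_j-\zeta_j')+tg.$$

Both are finite normal mixtures, so they satisfy (M1), (M3) and $J<\infty$. Each discrete sum determines its digits, whose probabilities are $(4,4,1)/9$ and $(2,5,2)/9$, respectively. Therefore

$$\mathcal E(G)-\mathcal E(F)\to\frac k9\log\frac{4096}{3125}\qquad\text{as }t\to0.$$

Fix $k$ and $t$ so that $\mathcal E(G)-\mathcal E(F)>\log B$.

Since $|\varphi_F|=|\varphi_G|$, the within-pair differences of the errors have the same law under $F$ and $G$. We may take $\mathbf W$ to consist of these differences, normalized, together with $\sqrt n\bar\varepsilon$. By (8),

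$$\Phi(G)-\Phi(F)=n\{\mathcal E(G)-\mathcal E(F)\}+O(1).$$

Thus $\liminf\epsilon_n(G)/\epsilon_n(F)>B^2$.

Suppose that a distribution-free region has ROE $\epsilon=B\epsilon_n(F)$ at $F$. Draw $\mu$ uniformly from $[-b,b]$ and $\boldsymbol\gamma$ uniformly from the ball of radius $b$. As $b\to\infty$, the total variation distance between the laws of $\mathbf y$ under $F$ and $G$ tends to zero. Indeed, the differences have the same law, and a fixed shift of the uniform variables has vanishing effect in total variation.

Under $G$, the averaged probability of $\{\boldsymbol\beta\in R,\ m(R)\le\epsilon^p\}$ is then at least $1-2\alpha-o(1)$. For large $p$, this contradicts (16) and Lemma 3, applied to $G$ conditionally on $\mu$.

*Part 2.* Suppose that a distribution-free region has a finite ROE $\epsilon$ at $\mathscr N(0,1)$. We use a rare contamination, as in Donoho (1988)[7]. Consider the i.i.d. errors $g_i+\zeta_i\vartheta_i$, where $g_i$ is standard normal, $\zeta_i$ is Bernoulli$(1/n)$ and $\vartheta_i$ is uniform on $[-t,t]$, all independent. Let $E_j$ be the event that $\zeta_j$ is the only nonzero indicator. Then $P(E_1\cup\dots\cup E_p)\ge p/(\mathrm en)$.

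For $j\le p$, the $j$th coordinate vector lies in the span of $\mathbf 1$ and $\mathbf X$. Given $E_j$ and $\vartheta_j$, the data thus follow (1) with normal errors and shifted parameters. Hence $P(m(R)\le\epsilon^p\mid E_j)\ge1-\alpha$.

Draw $(\mu,\boldsymbol\gamma)$ as in part 1. As $b\to\infty$, the mean $\bar y$ becomes independent of $(\boldsymbol\gamma,\boldsymbol\varepsilon)$ in total variation, so it acts as a randomization. Given $E_j$, the component of the errors orthogonal to $\mathbf 1$ and $\mathbf X$ is independent of $\mathbf A=\mathbf U^\top\mathbf g+\vartheta_j\mathbf u_j$. The density of $\mathbf A$ tends to zero uniformly as $t\to\infty$.

The proof of (16) applies with that component in place of $\mathbf W$. It shows that the averaged probability $P(\boldsymbol\beta\in R,\ m(R)\le\epsilon^p\mid E_j)$ tends to zero as $b\to\infty$ and then $t\to\infty$. The averaged noncoverage is therefore at least $(1-\alpha)p/(\mathrm en)-o(1)$, which exceeds $\alpha$. This is a contradiction. □
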